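# A short convergence proof for an SQCQP method with an augmented Lagrangian line search function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Tang and Jian for their sequential quadratically constrained quadratic programming method for inequality constrained problems. Two inequalities, read off from the optimality conditions of the subproblem, replace the two long computations in the original analysis. They yield descent, and near a strictly complementary solution they become equalities that yield the unit step. Under the original boundedness and uniform positivity assumptions, an infinite run of the method has a KKT accumulation point. Under the original local assumptions, which include convergence of the iterates and multipliers and bounded penalty parameters, the rate is superlinear. It is quadratic with exact, Lipschitz continuous Hessians. The lower bound originally imposed on the penalty parameter of the subproblem is not needed.

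**MSC:** 90C30; 90C55

**Keywords:** SQCQP; Augmented Lagrangian; Maratos effect; Global convergence; Superlinear convergence

## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\}. \tag{1.1}
$$

A sequential quadratically constrained quadratic programming (SQCQP) method obtains its search direction from quadratic models of both the objective and the constraints. Fukushima, Luo and Tseng [6] developed such a method for convex problems, with an $\ell_1$ penalty function. Solodov [12] used a slack variable in the subproblem and an $\ell_\infty$ penalty function. Local methods were studied by Anitescu [1] and by Fernández and Solodov [5].

Tang and Jian [13] combined the SQCQP subproblem with Rockafellar's differentiable augmented Lagrangian [10], following the sequential quadratic programming (SQP) methods of Schittkowski [11] and Dai and Schittkowski [2]. Their main result is global convergence together with a superlinear or quadratic local rate [13, Theorems 3.2 and 4.2]. Most of their proof, the only one for this method known to us, consists of two computations of several pages each. The first establishes descent by regrouping sums over several index sets. The second establishes the unit step through the primal–dual Hessian of the augmented Lagrangian.

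We prove the same conclusions for the same algorithm, with no additional hypothesis. The simplifications are as follows.

1. Descent follows from two inequalities (Lemma 2.1) and the maximization of a scalar quadratic. The lower bound on the subproblem penalty parameter, hypothesis (iii) of [13, Theorem 2.1], drops out, and so does one inner loop of the algorithm.
2. Under the local assumptions the same two inequalities are equalities, and substituting them gives the unit step. No second derivative of the augmented Lagrangian is used.
3. Both rates follow from the injectivity of one fixed linear map. There is no need to select independent constraint gradients or to bound the inverses of a sequence of KKT matrices.

Several ingredients are known. The vector $c$ below is the constraint residual after minimization over slack variables, as used by Gill, Murray, Saunders and Wright [7]. The compactness argument in Section 3 follows the plan of [11,2,13]. Comparing the actual decrease with half the directional derivative is classical [3] and is also done in [13]. Estimate (4.4) is a special case of the projected error bound of Fernández, Izmailov and Solodov [4, Theorem 2.3], and its use to obtain a primal rate follows [4]; see also [14]. We prove all of these steps, so no cited result is needed to check the argument.

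Section 2 describes the method and proves descent. Sections 3 and 4 treat global and local convergence, and Section 5 examines the extensions suggested in [13]. Our theorems carry the numbers of their counterparts there.

## 2. The algorithm

The following assumption is in force throughout.

**Assumption 1.** The functions $f$ and $g_j$, $j\in I$, are of class $C^1$.

At iteration $k$ we have a point $x^k$, a multiplier estimate $v^k\ge0$ and a penalty vector $r^k>0$. For a fixed $\varepsilon>0$, put

$$
J_k^*=\{j\in I: g_j(x^k)\ge-\varepsilon\ \text{ or }\ v_j^k>0\}.
$$

Let $a_j^k=\nabla g_j(x^k)$ for $j\in J_k^*$. For the other indices, $a_j^k$ is a stored gradient $\nabla g_j(x^{k(j)})$ with $k(j)\le k$. The Hessian approximation $G^k$ for $f$ is symmetric positive definite. We write $G_j^k$ for the symmetric positive semidefinite matrix used for $g_j$, whether new or stored. With Powell's relaxation variable $\delta$ [9] and a parameter $\varrho_k>0$, the subproblem is

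$$
\begin{aligned}
\min_{d\in\mathbb R^n,\ \delta\in[0,1]}\quad&\nabla f(x^k)^Td+\tfrac12d^TG^kd+\tfrac12\varrho_k\delta^2\\
\text{s.t.}\quad&(1-\delta)g_j(x^k)+(a_j^k)^Td+\tfrac12d^TG_j^kd\le0,&&j\in J_k^*,\\
&g_j(x^k)+(a_j^k)^Td+\tfrac12d^TG_j^kd\le0,&&j\notin J_k^*.
\end{aligned}\tag{2.1}
$$

Let $(d^k,\delta_k)$ be the computed solution and $u^k$ its multiplier vector. Within a single iteration we omit the index $k$, and functions written without an argument are evaluated at $x=x^k$. Set

$$
\theta=1-\delta,\qquad q_j=\tfrac12d^TG_jd\ge0,\qquad
t_j=\begin{cases}\theta,&j\in J^*,\\ 1,&j\notin J^*.\end{cases}
$$

Of the Karush–Kuhn–Tucker (KKT) conditions we use only

$$
\nabla f+Gd+\sum_j u_j(a_j+G_jd)=0, \tag{2.2}
$$

$$
w_j:=t_jg_j+a_j^Td+q_j\le0,\qquad u_j\ge0,\qquad u_jw_j=0\qquad(j\in I). \tag{2.3}
$$

Writing $s_+=\max\{s,0\}$, the augmented Lagrangian and its restriction to the search line are

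$$
\Phi_r(x,v)=f(x)+\sum_j\frac{(v_j+r_jg_j(x))_+^2-v_j^2}{2r_j}, \tag{2.4}
$$

$$
\Psi_k(\lambda)=\Phi_{r^{k+1}}\big(x^k+\lambda d^k,\ v^k+\lambda(u^k-v^k)\big).
$$

The function $\Phi$ is $C^1$ jointly in $(x,v,r)$ for $r>0$. The penalty vector is updated by

$$
r_j^{k+1}=\max\left\{\sigma_j^kr_j^k,\ \frac{2m(u_j^k-v_j^k)^2}{(1-\delta_k)(d^k)^TQ^kd^k}\right\},
\qquad Q^k=G^k+\sum_ju_j^kG_j^k. \tag{2.5}
$$

The factors $\sigma_j^k\in[0,1]$ must keep $r^{k+1}$ positive, so that (2.4) is defined. They must also satisfy, for some $h>0$,

$$
\sum_k\big(1-(\sigma_j^k)^h\big)<\infty\quad\text{whenever }\{r_j^k\}_k\text{ is bounded}. \tag{2.6}
$$

This covers both the summability condition of [13] and its practical rule $\sigma_j^k=\min\{1,k/(r_j^k)^{1/2}\}$.

**Algorithm A** (Tang and Jian [13]).

*Step 0.* Fix $\alpha\in(0,\frac12)$ and $\beta,\bar\delta\in(0,1)$. Choose the initial data and set $k=0$.

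*Step 1.* If (2.1) is feasible with $\delta$ fixed at $0$, compute a KKT pair $(d^k,u^k)$ of that problem, set $\delta_k=0$, and go to Step 3.

*Step 2.* Compute a KKT point of (2.1). Increase $\varrho_k$ and repeat until $\delta_k\le\bar\delta$.

*Step 3.* Stop if $d^k=0$. Otherwise compute $r^{k+1}$ by (2.5).

*Step 4.* Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$
\Psi_k(\lambda)\le\Psi_k(0)+\alpha\lambda\Psi_k'(0). \tag{2.7}
$$

*Step 5.* Set $x^{k+1}=x^k+\lambda_kd^k$ and $v^{k+1}=v^k+\lambda_k(u^k-v^k)$. Update the subproblem data, increase $k$ by one, and return to Step 1.

**Remark 1.** The formulation in [13] prescribes a rule for $\varrho_k$, whereas our proofs allow any rule. It also repeats Step 2 if the direction fails to be a descent direction. Theorem 2.1 shows that this never happens, so we have omitted the test.

If $d^k=0$, then (2.3) gives $g_j\le0$ and $u_jg_j=0$. Hence $u_j=0$ outside $J^*$, and (2.2) shows that $(x^k,u^k)$ is a KKT pair of (1.1). As in [13], the convergence theorems concern infinite runs. In particular, they presuppose that Steps 1 and 2 deliver the required KKT points.

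With $r=r^{k+1}$, define

$$
y_j=(v_j+r_jg_j)_+,\qquad c_j=\frac{y_j-v_j}{r_j}=\max\Big\{g_j,-\frac{v_j}{r_j}\Big\}.
$$

Evaluating and differentiating (2.4) gives

$$
\Psi(0)=f+\tfrac12(v+y)^Tc,\qquad
\Psi'(0)=\nabla f^Td+\sum_jy_j\nabla g_j^Td+(u-v)^Tc. \tag{2.8}
$$

The next lemma drives both the global and the local analysis.

**Lemma 2.1.** *At every iteration with $d\ne0$,*

$$
\nabla f^Td+d^TGd=\sum_ju_j(t_jg_j-q_j)\le u^T(\theta c-q), \tag{2.9}
$$

$$
\sum_jy_j\nabla g_j^Td=y^T(w-\theta c-q)\le-y^T(\theta c+q). \tag{2.10}
$$

**Proof.** Multiply (2.2) by $d^T$ and use $u_jw_j=0$ to obtain the equality in (2.9). Since $g_j<0$ outside $J^*$, we have $t_jg_j\le\theta g_j\le\theta c_j$ for every $j$. This gives the inequality.

If $y_j>0$, then $c_j=g_j$. Moreover $v_j>0$ or $g_j>0$, so $j\in J^*$. Thus $w_j=\theta c_j+\nabla g_j^Td+q_j\le0$ for these $j$. Multiplying by $y_j$ and summing gives (2.10). □

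**Theorem 2.1.** *At every iteration with $d^k\ne0$,*

$$
\Psi_k'(0)\le-\tfrac12(d^k)^TG^kd^k<0.
$$

*In particular, the line search terminates.*

**Proof.** Insert (2.9) and (2.10) into (2.8), and use $y_j=v_j+r_jc_j$:

$$
\Psi'(0)\le-d^TGd-(u+y)^Tq+\sum_j\Big[(1+\theta)(u_j-v_j)c_j-\theta r_jc_j^2\Big].
$$

Maximize the $j$th bracket over $c_j$. By $0<\theta\le1$ and (2.5), it is at most

$$
\frac{(1+\theta)^2(u_j-v_j)^2}{4\theta r_j}\le\frac{(u_j-v_j)^2}{\theta r_j}\le\frac{d^TQd}{2m}.
$$

Since $\frac12d^TQd=\frac12d^TGd+u^Tq$, we obtain $\Psi'(0)\le-\frac12d^TGd-y^Tq$. Finally, $y^Tq\ge0$. □

## 3. Global convergence

From now on, Algorithm A generates an infinite sequence.

**Assumption 2.** The sequences $\{x^k\}$, $\{d^k\}$ and $\{u^k\}$ are bounded, and there is $\gamma>0$ with $(d^k)^TG^kd^k\ge\gamma\|d^k\|^2$ for all $k$.

These are the hypotheses of [13, Theorem 3.1] without the lower bound on $\varrho_k$. We first prove a version of [2, Lemma 4.2].

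**Lemma 3.1.** *If $\{r^k\}$ is bounded, then it converges to a vector $r^*>0$.*

**Proof.** By (2.6), the tail $s_k=\sum_{i\ge k}\ln\sigma_j^i$ is finite for large $k$ and tends to $0$. Since $r_j^{k+1}\ge\sigma_j^kr_j^k$, the sequence $\ln r_j^k+s_k$ is eventually nondecreasing. It is bounded above, so $\ln r_j^k$ has a finite limit. □

**Theorem 3.1.** *Under Assumption 2, $\liminf_{k\to\infty}\|d^k\|=0$.*

**Proof.** Otherwise $\|d^k\|\ge\eta>0$ for all $k$, and Theorem 2.1 gives $\Psi_k'(0)\le-\mu$ with $\mu=\gamma\eta^2/2$. The sequence $\{v^k\}$ is bounded, because it lies in the convex hull of $v^0$ and the $u^i$. The denominator in (2.5) is at least $(1-\bar\delta)\gamma\eta^2$, and $\sigma_j^k\le1$. Hence $\{r^k\}$ is bounded, and $r^k\to r^*>0$ by Lemma 3.1.

All search segments and penalty vectors therefore lie in a compact set on which $\Phi$ and its gradient are uniformly continuous. So there is $\bar\lambda\in(0,1]$, independent of $k$, such that

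$$
\Psi_k'(\lambda)\le\Psi_k'(0)+(1-\alpha)\mu\le\alpha\Psi_k'(0)\qquad(0\le\lambda\le\bar\lambda).
$$

By integration, (2.7) holds on this interval, and so $\lambda_k\ge\beta\bar\lambda$. Using uniform continuity again, together with $r^{k+2}-r^{k+1}\to0$, we get

$$
\Psi_{k+1}(0)=\Psi_k(\lambda_k)+o(1)\le\Psi_k(0)-\alpha\beta\bar\lambda\mu+o(1). \tag{3.1}
$$

Since $\{\Psi_k(0)\}$ is bounded, taking upper limits gives a contradiction. □

**Theorem 3.2.** *Let Assumption 2 hold, and let $\{G^k\}$ and $\{G_j^k\}$, $j\in I$, be bounded. Then some accumulation point of $\{(x^k,u^k)\}$ is a KKT pair of (1.1).*

**Proof.** Pass to a subsequence along which $(x^k,u^k,d^k)\to(x^*,u^*,0)$. The vectors $a_j^k$ are bounded and $t_j^k\ge1-\bar\delta$. Dividing (2.3) by $t_j^k$ and taking limits gives

$$
g_j(x^*)\le0,\qquad u_j^*\ge0,\qquad u_j^*g_j(x^*)=0.
$$

If $u_j^*>0$, then $g_j(x^*)=0$, so eventually $j\in J_k^*$ and $u_j^ka_j^k\to u_j^*\nabla g_j(x^*)$. If $u_j^*=0$, the same limit holds by boundedness. Thus (2.2) yields $\nabla f(x^*)+\sum_ju_j^*\nabla g_j(x^*)=0$. □

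## 4. Superlinear and quadratic convergence

The local hypotheses are those of [13, Assumption 2]. We use the index sets

$$
I^*=\{j:g_j(x^*)=0\},\qquad J_k=\{j:v_j^k+r_j^{k+1}g_j(x^k)\ge0\}\subseteq J_k^*.
$$

**Assumption 3.**

(a) $(x^k,u^k)$ converges to a KKT pair $(x^*,u^*)$ of (1.1), and $d^k\to0$.

(b) The sequences $\{r^k\}$, $\{G^k\}$ and $\{G_j^k\}$, $j\in I$, are bounded.

(c) Some vector $\bar d$ satisfies $\nabla g_j(x^*)^T\bar d<0$ for all $j\in I^*$ (the Mangasarian–Fromovitz condition).

(d) $u_j^*>0$ for all $j\in I^*$.

(e) The functions $f$ and $g_j$, $j\in I$, are $C^2$, and

$$
(\nabla^2f(x^k)-G^k)d^k=o(\|d^k\|),\qquad(\nabla^2g_j(x^k)-G_j^k)d^k=o(\|d^k\|)\quad(j\in J_k).
$$

**Lemma 4.1.** *Under Assumption 3, $y^k\to u^*$, and the following hold for all large $k$:*

(i) *$\delta_k=0$ and $J_k=I^*$;*

(ii) *$c_j=g_j$ and $w_j=0$ for $j\in I^*$, while $u_j=y_j=0$ for $j\notin I^*$.*

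*Consequently, for large $k$, (2.9) and (2.10) are equalities with $\theta=1$.*

**Proof.** Eventually $I^*\subseteq J_k^*$. Evaluate the $j$th constraint of (2.1) at $(d,\delta)=(\tau\bar d,0)$. Its upper limit as $k\to\infty$ is at most $\tau\nabla g_j(x^*)^T\bar d+O(\tau^2)$ for $j\in I^*$, and at most $g_j(x^*)+O(\tau)$ otherwise. All these bounds are negative for a fixed small $\tau>0$. Thus Step 1 eventually applies, and $\delta_k=0$.

By (2.5), $2m(u_j^k-v_j^k)^2\le r_j^{k+1}(d^k)^TQ^kd^k\to0$, so $v^k\to u^*$. Lemma 3.1 now gives

$$
v_j^k+r_j^{k+1}g_j(x^k)\to u_j^*+r_j^*g_j(x^*).
$$

This limit is $u_j^*>0$ for $j\in I^*$ and is negative otherwise. The assertions about $J_k$, $y$ and $c$ follow. Finally, $u_j^k\to u_j^*>0$ on $I^*$, and $w_j^k\to g_j(x^*)<0$ outside $I^*$. The remaining assertions follow from $u_jw_j=0$. □

**Theorem 4.1.** *Under Assumptions 2 and 3, $\lambda_k=1$ for all large $k$.*

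**Proof.** Taylor's formula, Assumption 3(e) and Lemma 4.1 give

$$
g_j(x+d)=w_j+o(\|d\|^2)=o(\|d\|^2)\qquad(j\in I^*). \tag{4.1}
$$

Consider the sum in (2.4) at the point $(x+d,u)$. For $j\notin I^*$, its $j$th term vanishes, since $u_j=0$ and $g_j(x+d)<0$. For $j\in I^*$, the term equals $u_jg_j(x+d)+\frac12r_jg_j(x+d)^2=o(\|d\|^2)$. Expanding $f$ and using Assumption 3(e) again, we find

$$
\Psi(1)=f+\nabla f^Td+\tfrac12d^TGd+o(\|d\|^2). \tag{4.2}
$$

Combine this with (2.8), and then use the equalities (2.9) and (2.10):

$$
\begin{aligned}
2\Psi(1)-2\Psi(0)-\Psi'(0)
&=(\nabla f^Td+d^TGd)-\sum_jy_j\nabla g_j^Td-(u+y)^Tc+o(\|d\|^2)\\
&=u^T(c-q)+y^T(c+q)-(u+y)^Tc+o(\|d\|^2)\\
&=(y-u)^Tq+o(\|d\|^2).
\end{aligned}\tag{4.3}
$$

The last expression is $o(\|d\|^2)$, because $y-u\to0$ and $q=O(\|d\|^2)$. By Theorem 2.1,

$$
\Psi(1)-\Psi(0)-\alpha\Psi'(0)\le-\tfrac\gamma2\big(\tfrac12-\alpha\big)\|d\|^2+o(\|d\|^2)<0
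$$

for large $k$. □

For the rate of convergence, let

$$
L(x,u)=f(x)+\sum_ju_jg_j(x),\qquad H=\nabla_{xx}^2L(x^*,u^*),
$$

$$
T=\{s\in\mathbb R^n:\nabla g_j(x^*)^Ts=0\text{ for all }j\in I^*\}.
$$

**Theorem 4.2.** *Let Assumptions 2 and 3 hold, and let $H$ be positive definite on $T$. Then*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

*Suppose in addition that the Hessians of $f$ and the $g_j$ are Lipschitz continuous near $x^*$, and that $G^k=\nabla^2f(x^k)$ and $G_j^k=\nabla^2g_j(x^k)$, $j\in J_k^*$, for large $k$. Then*

$$
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).
$$

**Proof.** Put $e^k=x^k-x^*$, let $P$ be the orthogonal projection onto $T$, and define

$$
F_k(z)=\Big(P\nabla_xL(z,u^k),\ (g_j(z))_{j\in I^*}\Big),\qquad
Bs=\Big(PHs,\ (\nabla g_j(x^*)^Ts)_{j\in I^*}\Big).
$$

The linear map $B$ is injective, because $Bs=0$ implies $s\in T$ and $s^THs=0$. For large $k$, Lemma 4.1 gives

$$
\nabla_xL(x^*,u^k)=\sum_{j\in I^*}(u_j^k-u_j^*)\nabla g_j(x^*)\in T^\perp,
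$$

so $F_k(x^*)=0$. Also $F_k'(z)\to B$ as $k\to\infty$ and $z\to x^*$. Integrating along the segment from $x^*$ to $x^{k+1}$ gives $F_k(x^{k+1})=Be^{k+1}+o(\|e^{k+1}\|)$. By injectivity,

$$
\|e^{k+1}\|=O(\|F_k(x^{k+1})\|). \tag{4.4}
$$

By Theorem 4.1, $x^{k+1}=x+d$. The second block of $F_k(x+d)$ is $o(\|d\|^2)$ by (4.1). For the first block, subtracting (2.2) gives

$$
\nabla_xL(x+d,u)=\big[\nabla f(x+d)-\nabla f-Gd\big]+\sum_{j\in I^*}u_j\big[\nabla g_j(x+d)-\nabla g_j-G_jd\big].
$$

Each bracket is $o(\|d\|)$ by Assumption 3(e), and is $O(\|d\|^2)$ under the additional hypotheses. Thus (4.4) gives $e^{k+1}=o(\|d^k\|)$ and $e^{k+1}=O(\|d^k\|^2)$, respectively. In either case, $\|d^k\|\le\|e^k\|+\|e^{k+1}\|$ implies $\|d^k\|\le2\|e^k\|$ for large $k$. Both rates follow. □

**Remark 2.** Theorem 4.2 contains [13, Theorem 4.2], which assumes that $H$ is positive definite on all of $\mathbb R^n$ and requires Lipschitz continuous Hessians for both rates.

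## 5. Extension to general constraints and nonmonotone line search

The proof of the main result is now complete. Two extensions are asserted without detailed proof in [13, Section 5], and we consider them in turn.

### 5.1. Equality and inequality constrained problem

Suppose that the constraints with indices in $E\subseteq I$ are equations. For $j\in E$, include $j$ in every $J_k^*$, impose equality in (2.1), allow multipliers of either sign, and omit the positive part in (2.4) and in $y_j$.

If the equations are linearized, that is, $G_j^k=0$ for $j\in E$, then Theorems 2.1, 3.1 and 3.2 remain valid. Indeed, $c_j=g_j$ and $w_j=q_j=0$ on $E$. Hence Lemma 2.1 and the inequalities $y^Tq\ge0$ and $d^TQd\ge d^TGd$ are unaffected. In the proof of Theorem 3.2, $w_j^k=0$ gives $g_j(x^*)=0$ for $j\in E$, and $a_j^k\to\nabla g_j(x^*)$.

For quadratic models of the equations, [13] suggests that the condition $(d^k)^TQ^kd^k\ge\gamma\|d^k\|^2$ suffices. However, $y^Tq$ can then be negative, and the line search can fail.

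**Example 1.** Minimize $4x^2-2x$ subject to $x^2-x-2=0$. Take $x^0=v^0=0$, $r^0=2$, $\sigma^0=1$, $G^0=1$ and $G_1^0=2$. Step 1 minimizes $-2d+\frac12d^2$ over $d\in\{-1,2\}$. Hence $d^0=2$, $u^0=0$, $Q^0=1$ and $r^1=2$. We obtain

$$
\Psi_0(\lambda)=4+4\lambda+4\lambda^2(2\lambda-1)^2,
$$

so (2.7) fails for every $\lambda>0$.

### 5.2. Nonmonotone line search

Following [8,2,13], fix an integer $N\ge0$ and replace $\Psi_k(0)$ in (2.7) by

$$
\max_{k-l(k)\le i\le k}\Psi_i(0),\qquad 0\le l(k)\le\min\{k,N\}.
$$

All the theorems of Sections 2–4 for problem (1.1) remain valid. The new test is weaker than (2.7), so the lower bound on $\lambda_k$ and the acceptance of the unit step persist. In (3.1), $\Psi_k(0)$ is replaced by the maximum above. This has the same upper limit, so the contradiction is unchanged.

## 6. Concluding remarks

The convergence analysis of the Tang–Jian method for problem (1.1) rests on (2.9) and (2.10). As inequalities they give descent for every value of the subproblem penalty parameter, once $\delta_k\le\bar\delta$. As equalities they give the cancellation (4.3), which excludes the Maratos effect. As in [13], the local results assume convergence of $(x^k,u^k)$, strict complementarity and boundedness of $\{r^k\}$. We have not attempted to remove these hypotheses.
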